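\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\rr}{\bar r}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Agreeing to Disagree in Kripke Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether Aumann's agreement theorem holds for open formulas in the Kripke-sheaf semantics of first-order dynamic epistemic logic.
We work over finite multi-agent $\mathbf{S5}$ frames with a strictly positive common prior.
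With infinitely many individuals the theorem can fail, and we compute exactly how large the expected disagreement about all individuals at once can be.
For two agents and $[0,1]$-valued predicates, it is the least probability that neither agent guesses the actual world.
We then characterize agreement about $[0,1]$-valued predicates (in its no-trade form, if there are more than two agents) by the monodromy action of the sheaf.
Agreement holds statically iff every orbit is amenable.
It survives all finite pullback updates, with arbitrary sets of worlds as preconditions, iff the action is hereditarily amenable.
It is reached by every Geanakoplos--Polemarchakis dialogue iff the action is supramenable.
These three conditions are distinct.
\end{abstract}

\section{Introduction}\label{sec:intro}

Kishida \cite{kis17} extends \emph{dynamic epistemic logic} (DEL) to the first order by placing a \emph{Kripke sheaf} of individuals over a frame of worlds and pulling it back along each update.
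The construction is modular, in that open formulas obey the same modal and dynamic laws as sentences.
Common knowledge and probability are among the ingredients he proposes to add next.
The best known law involving these two is Aumann's agreement theorem \cite{aum76}: agents with a common prior cannot have common knowledge of unequal posteriors.

Our question is whether this law also passes from sentences to open formulas.
In a sheaf, an individual has exactly one counterpart in each world that a given agent considers possible.
A prior on worlds therefore determines each agent's probability that the individual has a property, without any prior on individuals.
Can the agents agree to disagree about these probabilities?

With a constant domain they cannot.
In a sheaf they can, even though the frame is finite and the prior is uniform.
It can be common knowledge, of every individual, that one agent is $99\%$ sure that it is $P$ and the other is at least $99\%$ sure that it is not.
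The cause is \emph{monodromy}: if we follow an individual around a cycle of worlds, using now one agent's counterparts and now another's, we may return with a different individual.

Section~\ref{sec:sheaves} describes monodromy and gives this example.
Section~\ref{sec:size} measures the failure.
For every finite connected frame and positive prior, Theorem~\ref{thm:value} gives the largest expected disagreement that can hold of all individuals at once, both for ordinary predicates and for graded, i.e.\ $[0,1]$-valued, ones.
For two agents the graded value has a min--max form (Corollary~\ref{cor:minmax}).
It is the least probability that neither agent guesses the actual world.
It is also the least probability that a public announcement must rule out in order to restore agreement in every sheaf.

Section~\ref{sec:amenable} shows that a connected sheaf satisfies agreement for graded predicates iff its monodromy action is amenable.
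Section~\ref{sec:dynamics} turns to communication.
Agreement under all of Kishida's pullback updates with finite event models turns out to be a strictly stronger property (Theorem~\ref{thm:update}).
The conclusion of Geanakoplos and Polemarchakis \cite{gea82}, that agents who keep exchanging their expectations cannot disagree forever, is stronger still (Theorem~\ref{thm:dialogue}).
Section~\ref{sec:connections} compares these results with work on agreement in infinite state spaces, and Section~\ref{sec:conclusion} lists open questions.

As in \cite{kis17}, the heading ``Fact'' marks a result taken from the literature.

\section{A Topological Look at Kripke Sheaves}\label{sec:sheaves}

Fix a finite set $A$ of at least two agents.
A \emph{frame} is a set $Y$ with an equivalence relation $R_\alpha$ for each $\alpha \in A$.
The classes of $R_\alpha$ are the \emph{$\alpha$-cells}.
Cells of different agents count as different even if they have the same members.
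The \emph{components} of $Y$ are the classes of $(\bigcup_\alpha R_\alpha)^\ast$, and something is \emph{common knowledge} at $y$ if it holds throughout the component of $y$.
Every subset of $Y$ is a subframe, with the restricted relations.
Throughout, $X$ is a finite connected frame of worlds with a base point $w_0$.

\subsection{Sheaves and Monodromy}\label{sec:monodromy}

For equivalence relations, Definition~1 of \cite{kis17}, imposed on each agent's relation, reads as follows.

\begin{definition}
A \emph{Kripke sheaf} over $X$ is a surjection $\pi : D \to X$ from a frame $D$ that maps each $\alpha$-cell of $D$ bijectively onto an $\alpha$-cell of $X$.
\end{definition}

The fiber $D_w = \pi^{-1}(w)$ is the domain of individuals at $w$, and a unary predicate is a subset of $D$.
We discuss only unary predicates, since $n$-ary ones are unary predicates of the fibered power $D^n_X$, which is again a sheaf.
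A sheaf is \emph{constant} if it is a disjoint union of copies of $X$.

To a frame $Y$ we attach a bipartite graph $\Gamma(Y)$.
Its vertices are the points and the cells of $Y$, and an edge $(y,\alpha)$ joins each point $y$ to its $\alpha$-cell.
A subframe $S$ gives a subgraph $\Gamma(S)$, once a nonempty $c \cap S$ is identified with the cell $c$.
The \emph{rank} of $X$ is the number of independent cycles of $\Gamma(X)$,
\[
r(X) = \#\text{edges} - \#\text{vertices} + 1 = (|A|-1)\,|X| - \#\text{cells} + 1 .
\]
The \emph{reduced rank} $\rr(S)$ of a finite frame $S$ is the sum of $\max(r(K)-1, 0)$ over its components $K$.

The sheaf condition says exactly that $\pi$ induces a covering $\Gamma(D) \to \Gamma(X)$.
Conversely, the vertices that lie over worlds in any covering of $\Gamma(X)$ form a sheaf.
So covering theory applies.

\begin{fact}\label{fact:cover}
Let $G$ be the fundamental group of $\Gamma(X)$ at $w_0$, a free group of rank $r(X)$.
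Lifting of loops makes $G$ act on $D_{w_0}$, and every action of $G$ on a nonempty set arises in this way from a sheaf.
The components of $D$ correspond to the orbits.
Pulling back along a pointed monotone map $Y \to X$, with $Y$ connected, restricts the action along the induced map of fundamental groups.%
\footnote{See Sections 1.3 and 1.A of \cite{hat02}.}
\end{fact}

This action is the \emph{monodromy} of $\pi$.
The \emph{universal sheaf} $\tilde X \to X$ is the one for which $\Gamma(\tilde X)$ is a tree.

Knowledge alone does not detect monodromy.
The map $\tilde X \to X$ is a bounded morphism, so pulling a model back along it preserves truth, and the pullback has a constant domain.
But $\tilde X$ is infinite when $r(X) > 0$, and then a prior on $X$ does not lift to a probability on $\tilde X$.

\subsection{Posteriors about Individuals}\label{sec:posteriors}

A \emph{weighted frame} is a nonempty frame $Y$ whose cells have bounded finite size, with a function $\mu : Y \to (0,\infty)$ that is bounded and bounded away from $0$.
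We write $\mu(S) = \sum_{y \in S} \mu(y)$.
For $h : Y \to \RR$ and $y$ in the $\alpha$-cell $c$, let
\[
\Ex_\alpha h(y) = \frac{1}{\mu(c)} \sum_{y' \in c} \mu(y') h(y') .
\]
A \emph{prior} on a finite frame is a weight of total mass $1$.
Fix a prior $\mu$ on $X$.
Every sheaf over $X$, and every nonempty subframe of one, is then weighted by $\mu(d) = \mu(\pi(d))$.
For a predicate $P$, the number $\Ex_\alpha 1_P(d)$ is $\alpha$'s ordinary posterior at $\pi(d)$ for the set of worlds in which her counterpart of $d$ is $P$.
It equals $1$ iff $\Box_\alpha Px$ is true of $d$.

\begin{definition}
A \emph{division} on $Y$ is a family $f$ of functions $f_\alpha : Y \to [0,1]$ with $\sum_\alpha f_\alpha = 1$.
It is \emph{sharp} if all its values are $0$ or $1$.
A weighted frame \emph{satisfies agreement} if, whenever $f$ is a division and each $\Ex_\alpha f_\alpha$ has a constant value $p_\alpha$ on some one component, $\sum_\alpha p_\alpha = 1$.
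\end{definition}

For two agents a division is a graded predicate and its negation.
Agreement then says that commonly known expectations of that predicate are equal, and sharp divisions give Aumann's original statement.
In general, think of $f_\alpha$ as $\alpha$'s share of a unit prize.
Agreement is then a no-trade theorem, as in \cite{seb83}.

\begin{fact}
Finite weighted frames satisfy agreement.%
\footnote{This is the argument of \cite{aum76}. On a component $K$ we have $p_\alpha \mu(K) = \sum_{y \in K} \mu(y) f_\alpha(y)$. Now sum over $\alpha$.}
\end{fact}

So agreement holds for sentences, in constant sheaves, and in sheaves with finite fibers.
Here is a sheaf in which the agents disagree.
Let $\langle a \rangle$ and $\langle b \rangle$ be cyclic groups of order $n$.
Let $X = \langle a \rangle \times \langle b \rangle$ with the uniform prior, let $D$ be the free product $\langle a \rangle \ast \langle b \rangle$, and let $\pi$ be the quotient map.
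In both frames, the $\alpha$-cells are the cosets $g \langle a \rangle$ and the $\beta$-cells are the cosets $g \langle b \rangle$.
Thus $X$ describes two fair dice, each seen by one agent.
Let $P$ be the set of reduced words that end in a nontrivial power of $a$.
Every $\alpha$-cell has exactly one member outside $P$, and every $\beta$-cell has at most one member in $P$.
Hence
\begin{equation}\label{eq:example}
\Ex_\alpha 1_P = 1 - \tfrac1n \quad\text{and}\quad \Ex_\beta 1_P \leqslant \tfrac1n \quad\text{throughout } D .
\end{equation}
The case $n = 100$ is the example of the introduction.
No two distinct worlds are confused by both agents, so the agents never offer conflicting counterparts of an individual in the same world.

\section{The Size of a Disagreement}\label{sec:size}

Let $f$ be a division on a sheaf $\pi : D \to X$.
At a world $w$, agent $\alpha$ knows that her expected share is at least $\inf_{d \in D_w} \Ex_\alpha f_\alpha(d)$, whichever individual is at issue.
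We average these guarantees by the prior and compare their sum with the prize:
\[
\ex(f) = \sum_{\alpha \in A} \sum_{w \in X} \mu(w) \inf_{d \in D_w} \Ex_\alpha f_\alpha(d) \; - \; 1 ,
\qquad
\delta(\pi) = \sup_f \ex(f) .
\]
We call $\ex(f)$ the \emph{excess} of $f$.
In \eqref{eq:example} it is at least $1 - 2/n$.
Constant divisions show that $\delta(\pi) \geqslant 0$.

It is convenient to group the terms by cells.
For an $\alpha$-cell $c$ of $X$, with $\tilde c$ ranging over the $\alpha$-cells of $D$ above it (its \emph{lifts}), put
\[
M(c) = \inf_{\tilde c} \sum_{d \in \tilde c} \mu(d) f_\alpha(d) ,
\qquad\text{so that}\qquad
\ex(f) = \sum_c M(c) - 1 .
\]
The numbers $\mu(c)(1 + \ex(f))/|A| - M(c)$ sum to $0$.
Since $\Gamma(X)$ is connected, they are the net inflows at the cells of a flow that is conserved at the worlds.
Such a flow amounts to zero-sum side payments that depend only on the world.
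With these payments, if each agent stakes $1/|A|$ on the prize, it is common knowledge of every individual that each agent expects a profit of at least $\ex(f)/|A|$.

\begin{theorem}\label{thm:value}
Let $X$ be a finite connected frame with a prior $\mu$, and let $X_t = \{\, w \mid \mu(w) > t \,\}$.
\begin{enumerate}
\item The largest excess of a division on a sheaf over $X$ is
\[
\Delta(X,\mu) = \int_0^\infty \rr(X_t) \, dt .
\]
\item The largest excess of a sharp division on a sheaf over $X$ is
\[
\max_{S \subseteq X} \Bigl( (|A|-1)\,\mu(S) - \sum_c \max_{w \in c \cap S} \mu(w) \Bigr) ,
\]
where $c$ ranges over the cells of $X$ and an empty maximum is $0$.
\end{enumerate}
Both are attained on the universal sheaf.
If $\mu$ is uniform, both equal $\rr(X)/|X|$.
\end{theorem}

\begin{proof}
\emph{Upper bound in} (a).
Let $f$ be a division on any sheaf.
For an edge $e = (w,\alpha)$ of $\Gamma(X)$, let $l(e)$ and $u(e)$ be the infimum and the supremum of $\mu(w) f_\alpha(d)$ over $d \in D_w$.
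Put $s(e) = u(e) - l(e)$, so that $0 \leqslant s(e) \leqslant \mu(w)$.
For a vertex $v$, let $s(v)$ be the largest $s(e)$ among the edges at $v$.

Given a cell $c$, pick an edge $e_0$ at $c$ with $s(e_0) = s(c)$.
There are lifts of $c$ in which the term for $e_0$ is arbitrarily close to $l(e_0)$, while the term for any other edge $e$ is at most $u(e)$.
This gives the first inequality below.
The second follows in the same way from $\sum_\alpha \mu(w) f_\alpha(d) = \mu(w)$, by letting one term approach its supremum.
\[
M(c) \leqslant \sum_{e \text{ at } c} u(e) - s(c) ,
\qquad\qquad
\mu(w) \geqslant \sum_{e \text{ at } w} l(e) + s(w) .
\]
Every edge meets one cell and one world.
So, summing and subtracting,
\[
\ex(f) \leqslant \sum_e s(e) - \sum_v s(v) = \int_0^\infty \bigl( \#\text{edges}(H_t) - \#\text{vertices}(H_t) \bigr) \, dt ,
\]
where $H_t$ consists of the edges with $s(e) > t$ and their endpoints.
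Now $H_t$ is a subgraph of $\Gamma(X_t)$.
Adding an edge that touches a subgraph adds at most one vertex, so we can enlarge $H_t$ to a union of components of $\Gamma(X_t)$ without decreasing the integrand.
The integrand is therefore at most $\rr(X_t)$.

\emph{Upper bound in} (b).
A sharp division gives each individual to one agent, its owner.
Let $S$ be the set of worlds on whose fiber the owner is not constant.
A world $w \notin S$ contributes exactly $\mu(w)$ to $\sum_c M(c)$.
If an $\alpha$-cell $c$ meets $S$, then some individual over a heaviest world of $c \cap S$ is not owned by $\alpha$.
Using the lift of $c$ through that individual, we obtain
\begin{equation}\label{eq:sharp}
\sum_c M(c) \leqslant \mu(X \setminus S) + \sum_c \Bigl( \mu(c \cap S) - \max_{w \in c \cap S} \mu(w) \Bigr) .
\end{equation}
As $\sum_c \mu(c \cap S) = |A|\,\mu(S)$, this is the required bound.

\emph{Lower bounds.}
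Let $\pi$ be universal and fix an agent $\alpha_0$.
For any $S \subseteq X$, the graph $\Gamma(\pi^{-1} S)$ is a forest.
Root each of its trees at a cell, and give each individual in $\pi^{-1} S$ to the agent whose cell is its parent.
Call this the \emph{rooted allocation} over $S$.
Under it, the agent of each cell owns all the members of that cell over $S$, with at most one exception, the parent of the cell.

The rooted allocation over $S$, with all other individuals given to $\alpha_0$, thus satisfies the reverse of \eqref{eq:sharp}.
This proves (b).

For (a), let $S_t$ be the union of the components of $X_t$ of rank at least $1$.
Use the rooted allocation over $S_t$, give the individuals over $X_t \setminus S_t$ to $\alpha_0$, and give the rest to nobody.
Let $f^t_\alpha$ be the indicator function of what $\alpha$ receives, choosing the same allocation whenever the sets $X_t$ are the same.
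Then
\[
f_\alpha(d) = \frac{1}{\mu(d)} \int_0^\infty f^t_\alpha(d) \, dt
\]
is a division, since $\sum_\alpha f^t_\alpha(d)$ is $1$ for $t < \mu(d)$ and $0$ otherwise.
Counting the edges and vertices of $\Gamma(S_t)$ gives
\[
\sum_{c \text{ meets } S_t} (|c \cap S_t| - 1) = |A|\,|S_t| - \#\text{cells}(S_t) = |S_t| + \rr(X_t) .
\]
The worlds of $X_t \setminus S_t$ contribute $1$ each, so
\[
\sum_c M(c) \geqslant \int_0^\infty \bigl( |X_t| + \rr(X_t) \bigr) \, dt = 1 + \Delta(X,\mu) .
\]
If $\mu$ is uniform, then $X_t = X$ for all $t < 1/|X|$, and this $f$ is sharp.
\end{proof}

For two agents the integral solves two minimization problems that do not mention individuals.
A \emph{guessing profile} chooses a world in each cell.
An agent guesses right at $w$ if $w$ is the world chosen in her cell.

\begin{corollary}\label{cor:minmax}
For two agents, $\Delta(X,\mu)$ equals
\begin{enumerate}
\item the least $\mu(X \setminus S)$ over the subframes $S$ with $\rr(S) = 0$, and
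\item the least probability, over all guessing profiles, that neither agent guesses right.
\end{enumerate}
\end{corollary}

\begin{proof}
Regard the cells as the vertices and the worlds as the edges of a multigraph, of which $\Gamma(X)$ is the subdivision.
Then $\rr(S) = 0$ says that $S$ is a pseudoforest: none of its components has more edges than vertices.

Let $S$ be a maximal pseudoforest inside $T \subseteq X$, viewed as a graph on all the vertices of $T$.
No omitted edge touches a tree component of $S$, since otherwise it could be added.
So $S$ and $T$ have the same tree components, and every other component of $S$ has as many edges as vertices.
Hence $|T \setminus S| = \rr(T)$.

It follows that $|X_t \setminus S| \geqslant \rr(X_t)$ for every pseudoforest $S$ and every $t$.
Equality holds for all $t$ at once if $S$ is built greedily, taking the worlds in order of decreasing weight.
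As $\mu(X \setminus S) = \int_0^\infty |X_t \setminus S| \, dt$, this gives (a).

The worlds chosen by a guessing profile form a pseudoforest, since each vertex chooses one edge.
Conversely, a pseudoforest can be oriented with all out-degrees at most $1$, so some profile chooses all its edges.
This gives (b).
\end{proof}

Corollary~\ref{cor:rank} below shows that the sets $S$ in (a) are exactly those whose public announcement restores agreement in every sheaf.
For two fair dice with $m, n \geqslant 2$ faces, the value is $1 - 1/m - 1/n$, so the example \eqref{eq:example} is optimal.
The two parts of Theorem~\ref{thm:value} can differ.
For two agents who cannot distinguish three worlds of probabilities $\frac12, \frac14, \frac14$, they give $\frac14$ and $0$.

\section{Agreement and Amenability}\label{sec:amenable}

We next determine which sheaves admit disagreement.
For a set $F$ of vertices of $\Gamma(Y)$, let $\partial F$ be the set of edges with exactly one endpoint in $F$.
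A weighted frame $Y$ is \emph{amenable} if $|\partial F|/|F|$ takes arbitrarily small values on nonempty finite sets $F$.
An orbit of a group action is \emph{amenable} if it carries an invariant finitely additive probability defined on all its subsets.

\begin{fact}\label{fact:folner}
A component of a sheaf over $X$ is amenable iff the corresponding orbit of the monodromy is.%
\footnote{This is F{\o}lner's criterion; see \cite{cec99}. Contracting the lifts of a spanning tree of $\Gamma(X)$ turns the graph of the component into the Schreier graph of the orbit. We also use the standard facts that solvable groups are amenable, that all orbits of an amenable group are amenable, and that a group containing a free group of rank $2$ is not amenable.}
\end{fact}

\begin{fact}\label{fact:flow}
If a weighted frame $Y$ is not amenable, there are bounded functions $b_\alpha : Y \to \RR$ with $\sum_\alpha b_\alpha = 0$ and $\Ex_\alpha b_\alpha = 1$ for every $\alpha$.%
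\footnote{This is an instance of the theorem of Block and Weinberger \cite{blo92}. We include the usual short proof.}
\end{fact}

\begin{proof}
For a finitely supported function $u$ on the vertices, let $\nabla u(y,\alpha) = u(c) - u(y)$, where $c$ is the $\alpha$-cell of $y$.
There is $h > 0$ with $|\partial F| \geqslant h |F|$ for all finite $F$.
Applying this to the sets $\{ |u| > t \}$ and integrating gives $\| \nabla u \|_1 \geqslant h \| u \|_1$.
So $\nabla u \mapsto \sum_c \mu(c) u(c)$ is a well-defined bounded functional.
By the Hahn--Banach theorem it is given by pairing with a bounded function $g$ on the edges.
Taking $u$ to be the indicator of one vertex, we see that $g$ sums to $\mu(c)$ at each cell $c$ and to $0$ at each point.
Put $b_\alpha(y) = g(y,\alpha)/\mu(y)$.
\end{proof}

There are many variants of Aumann's theorem, and we can treat a large class of them together.
Consider the propositional language of \cite{fag94} built from atoms by Boolean connectives and by inequalities $\sum_i q_i \Pr_\alpha(\varphi_i) \geqslant q$ with rational coefficients, where $\Pr_\alpha$ is interpreted by $\Ex_\alpha$.
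Call a formula \emph{untenable} if it is never common knowledge in a finite model with a prior.

\begin{theorem}\label{thm:amenable}
For a connected sheaf $\pi : D \to X$, the following are equivalent.
\begin{enumerate}
\item $D$ is amenable.
\item $D$ satisfies agreement.
\item $\delta(\pi) = 0$.
\item No untenable formula holds throughout $D$, whichever unary predicates interpret its atoms.
\end{enumerate}
Moreover, \textup{(a)} and \textup{(b)} are equivalent for every connected weighted frame $D$.
\end{theorem}

\begin{proof}
Suppose that $D$ is not amenable.
With $b_\alpha$ from Fact~\ref{fact:flow} and a small $\varepsilon > 0$, the functions $f_\alpha = 1/|A| + \varepsilon b_\alpha$ form a division with $\Ex_\alpha f_\alpha = 1/|A| + \varepsilon$.
This refutes (b) and (c).
For (d), take an integer $N \geqslant 2/\varepsilon$ and interpret atoms $P_{\alpha,j}$, for $1 \leqslant j \leqslant N$, by $\{ f_\alpha \geqslant j/N \}$.
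Throughout $D$, at most $N$ of these atoms are true, and $\sum_j \Pr_\alpha(P_{\alpha,j}) \geqslant N/|A| + 1$ for each $\alpha$.
The conjunction of these statements is untenable: on a finite component, the prior expectation of the number of true atoms would be both at most $N$ and at least $N + |A|$.

Now suppose that $D$ is amenable.
Let $F$ run through finite sets with $|\partial F|/|F| \to 0$; the constants implied by $O$ do not depend on $F$.
For a bounded function $g$ on the edges,
\begin{equation}\label{eq:stokes}
\sum_{\text{cells } c \in F} \ \sum_{e \text{ at } c} g(e) = \sum_{d \in F \cap D} \ \sum_{e \text{ at } d} g(e) + O(|\partial F|) .
\end{equation}

For (b), let $\Ex_\alpha f_\alpha = p_\alpha$ and take $g(d,\alpha) = \mu(d)(f_\alpha(d) - p_\alpha)$.
The left side of \eqref{eq:stokes} vanishes, so $(1 - \sum_\alpha p_\alpha)\,\mu(F \cap D) = O(|\partial F|)$.
Every cell in $F$ has an edge that leads to $F \cap D$ or lies in $\partial F$, so $|F| \leqslant (|A|+1)|F \cap D| + |\partial F|$.
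Hence $\sum_\alpha p_\alpha = 1$.
Neither direction of the equivalence of (a) and (b) has used $\pi$.

For (c), let $N = |F \cap D_{w_0}|$.
For adjacent vertices of $\Gamma(X)$, the numbers of lifts in $F$ differ by at most $|\partial F|$.
So every vertex has $N + O(|\partial F|)$ lifts in $F$, and $|\partial F|/N \to 0$.
For any division $f$, \eqref{eq:stokes} with $g(d,\alpha) = \mu(d) f_\alpha(d)$ now gives $N \sum_c M(c) \leqslant N + O(|\partial F|)$.
Thus $\ex(f) \leqslant 0$.

For (d), let $\varphi$ hold throughout $D$.
The \emph{type} of $d$ consists of $\pi(d)$ and the set of subformulas of $\varphi$ true of $d$.
The \emph{view} of a cell consists of its agent and the set of types of its members, which are pairwise distinct.
Take unknowns $x_k$ and $y_v$ for the finitely many types $k$ and views $v$ that occur in $D$, and consider the equations
\begin{equation}\label{eq:types}
x_k = \sum \{\, y_v \mid v \text{ is a view of } \alpha \text{ containing } k \,\} \qquad \text{for all } k \text{ and } \alpha .
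\end{equation}
The frequencies of types and views in $F$ satisfy \eqref{eq:types} up to an error of $|\partial F|/|F|$.
A limit point of these frequencies is a nonzero nonnegative solution.
The system is homogeneous with integer coefficients, so it has a nonzero solution in $\NN$.

Build a finite model with $x_k$ worlds of type $k$, carrying the weight and the atoms that $k$ prescribes, and normalize the weights.
By \eqref{eq:types}, for each $\alpha$ we can partition these worlds so that there are $y_v$ cells of each view $v$ of $\alpha$.
Every new cell is a copy of a cell of $D$.
By induction, therefore, a subformula of $\varphi$ holds at a new world iff it belongs to the type of that world.
So $\varphi$ holds everywhere in a finite model with a prior, and is not untenable.
\end{proof}

In particular, whether a sheaf satisfies agreement does not depend on the prior.

\begin{corollary}\label{cor:rank}
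Every sheaf over $X$ satisfies agreement iff $r(X) \leqslant 1$.
For nonempty $S \subseteq X$, the restriction to $S$ of every sheaf over $X$ satisfies agreement iff $\rr(S) = 0$.
\end{corollary}

\begin{proof}
A free group is amenable iff its rank is at most $1$.
The universal sheaf of $X$ restricts, over each component of $S$, to copies of the universal sheaf of that component.
\end{proof}

This simple criterion disappears if sheaves must also respect distributed knowledge.
Call $\pi$ \emph{flat} if it satisfies the sheaf condition for $\bigcap_{\alpha \in B} R_\alpha$ for every nonempty $B \subseteq A$.

\begin{corollary}
For three agents, it is undecidable whether all flat sheaves over a given finite connected frame satisfy agreement.
\end{corollary}

\begin{proof}
A sheaf is flat iff any two agents who both confuse $w$ with $w'$ assign the same counterparts in $w'$ to the individuals of $w$.
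This says that every $4$-cycle of $\Gamma(X)$ lifts to closed paths.
So flat sheaves correspond to actions of the quotient $G^\flat$ of $G$ by the $4$-cycles, and they all satisfy agreement iff $G^\flat$ is amenable.

From a finite group presentation one can compute a finite connected $2$-dimensional simplicial complex with that fundamental group.
Attach a triangle with a new vertex along each edge, subdivide barycentrically, and assign the vertices to the three agents by the dimension of the simplex they come from.
Call the result $K$.
Let $X$ be its set of triangles, two being $R_\alpha$-related if they share their $\alpha$-vertex, as in \cite{gou21}.
Then $\Gamma(X)$ sits in $K$ as the graph joining the center of each triangle to its corners.
We recover $K$ by adding each edge $uv$ of $K$ and, for each triangle $w$ containing it, a disc bounded by $uv$ and the path $u, w, v$.
On the fundamental group, this identifies the paths $u, w, v$ for the various $w$, which is to kill the $4$-cycles.
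So $G^\flat$ is the presented group.
Amenability of finitely presented groups is undecidable by the Adian--Rabin theorem.%
\footnote{The theorem states that an isomorphism-invariant property of finitely presented groups is undecidable if some such group has it and some such group embeds in none that has it; see Section IV.4 of \cite{lyn77}. Take the trivial group and the free group of rank $2$.}
\end{proof}

\section{Application: Updates and Dialogues}\label{sec:dynamics}

Finite models remain finite under communication, so they continue to satisfy agreement.
Amenability is less stable, and how much of it is needed depends on whether the agents communicate sentences or open formulas.

\subsection{Pullback Updates}

Let $E$ be a finite frame of events with preconditions $\Pre(e) \subseteq X$.
We allow arbitrary subsets, as is the case when each world is defined by a sentence.
The product update $X \otimes E$ is the subframe $\{\, (w,e) \mid w \in \Pre(e) \,\}$ of $X \times E$, which we assume to be nonempty.
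The \emph{pullback update} of \cite{kis17} replaces $\pi$ by its pullback $\pi_E$ along the projection $X \otimes E \to X$.
Its individuals are the pairs $(d,e)$ with $\pi(d) \in \Pre(e)$.

\emph{Occurrence probabilities} for $E$, in the sense of \cite{ben09}, are distributions $\lambda_w$ on $E$, one for each world, with $\lambda_w(e) > 0$ iff $w \in \Pre(e)$.
They give $X \otimes E$ the prior $\mu(w) \lambda_w(e)$.
The definition of $\delta$ makes sense even though $X \otimes E$ may be disconnected.
An action of $G$ is \emph{hereditarily amenable} if every orbit of every finitely generated subgroup is amenable.%
\footnote{See \cite{jus18} for this notion.}

\begin{theorem}\label{thm:update}
Let $\pi$ be a sheaf over $X$.
\begin{enumerate}
\item For every finite event model $E$ with occurrence probabilities, $\delta(\pi_E) \leqslant \delta(\pi)$.
\item The sheaf $\pi_E$ satisfies agreement for every finite event model $E$, with any prior on $X \otimes E$, iff the monodromy of $\pi$ is hereditarily amenable.
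\end{enumerate}
\end{theorem}

\begin{proof}
(a)
Given a division $f'$ on $\pi_E$, let $f_\alpha(d) = \sum_e \lambda_{\pi(d)}(e) f'_\alpha(d,e)$.
Let $\tilde c$ be a lift of an $\alpha$-cell $c$.
The pairs $(d,e)$ with $d \in \tilde c$ fall into $\alpha$-cells, one above each $\alpha$-cell $c'$ of $X \otimes E$ that projects into $c$.
Hence $M(c) \geqslant \sum_{c'} M'(c')$, where $M'$ is computed from $f'$.
Summing over $c$ gives $\ex(f) \geqslant \ex(f')$.

(b)
Each component of $X \otimes E$ has a finitely generated fundamental group.
By Fact~\ref{fact:cover}, after a change of base point, the monodromy of $\pi_E$ over it is the action of a finitely generated subgroup of $G$.
So hereditary amenability suffices, by Fact~\ref{fact:folner} and Theorem~\ref{thm:amenable}.

For necessity we show that every finitely generated $H \leqslant G$ occurs in this way.
Take the connected pointed sheaf $q : X_H \to X$ whose graph has fundamental group $H$, and finitely many loops that generate this group.
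Let $E$ be the finite subframe of $X_H$ consisting of the base point and the points on these loops, and let $\Pre(e) = \{ q(e) \}$.
Since $q$ is monotone, $X \otimes E \cong E$.
The graph $\Gamma(E)$ is a connected subgraph of $\Gamma(X_H)$ containing the loops, so its fundamental group has image $H$ in $G$.
\end{proof}

Part (a) says that an update cannot, on average, increase disagreement about \emph{all} individuals.
It may still create disagreement about \emph{some}, as Corollary~\ref{cor:strict} will show.

\subsection{Dialogues about an Individual}

Fix a division $f$ and an individual $d$.
In the protocol of \cite{gea82}, the agents repeatedly announce their current expectations and update on what they hear.
Here the announcements concern $d$, so they restrict $D$ rather than $X$.
Writing $\Ex^S_\alpha$ for expectation in a subframe $S$, let
\[
S_0 = D , \qquad
S_{j+1} = \{\, d' \in S_j \mid \Ex^{S_j}_\alpha f_\alpha(d') = \Ex^{S_j}_\alpha f_\alpha(d) \text{ for all } \alpha \,\} .
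\]
The cells of $d$ are finite, so each agent's announcement is eventually a constant $p_\alpha$.
The dialogue \emph{reaches consensus} if $\sum_\alpha p_\alpha = 1$.
For two agents this means that they end with the same expectation of the graded predicate under discussion.

A set $Z \subseteq D_{w_0}$ is \emph{paradoxical} if there are two injections $s_0, s_1 : Z \to Z$ with disjoint images, each given piecewise by finitely many elements of $G$.
Since $\Gamma(X)$ has finitely many loops of each length, the last condition says that $s_0$ and $s_1$ move points a bounded distance in $\Gamma(D)$.
The action is \emph{supramenable} if no nonempty set is paradoxical.%
\footnote{The notion is due to Rosenblatt \cite{ros74}. By Tarski's theorem, his definition by invariant measures is equivalent to this one; see also \cite{cec99,kel13}.}

\begin{theorem}\label{thm:dialogue}
Let $\pi$ be a sheaf over $X$.
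The dialogue reaches consensus for every division and every individual iff the monodromy of $\pi$ is supramenable.
Otherwise there is a dialogue in which every agent makes the same announcement in every round, and the announcements sum to more than $1$.
\end{theorem}

\begin{proof}
Suppose that some dialogue does not reach consensus, and let $S = \bigcap_j S_j$.
Each cell $c$ is finite, so $c \cap S_j = c \cap S$ for all large $j$.
Hence $\Ex^S_\alpha f_\alpha = p_\alpha$ throughout $S$.
By Theorem~\ref{thm:amenable}, the component $T$ of $d$ in $S$ is not amenable.
As degrees are bounded, there is $\theta > 1$ such that adding its neighbors to a finite set of vertices of $\Gamma(T)$ multiplies its size by at least $\theta$.

Let $m$ be the diameter of $\Gamma(X)$, and let $Z$ be the set of points of $D_{w_0}$ within distance $m$ of $\Gamma(T)$ in $\Gamma(D)$.
By path lifting, every vertex of $\Gamma(T)$ is within distance $m$ of $Z$.
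So there are maps in both directions between $Z$ and the vertices of $\Gamma(T)$ that move points by at most $m$.
Both are at most $L$-to-one, where $L$ bounds the size of balls of radius $m$.
Choose $k$ with $\theta^k \geqslant 2L^2$.
Then every finite $F \subseteq Z$ has at least $2|F|$ points of $Z$ within distance $k + 2m$.
Hall's marriage theorem for locally finite graphs, applied to two copies of $Z$, shows that $Z$ is paradoxical.

Conversely, let $Z \neq \emptyset$ be paradoxical, with $s_0$ and $s_1$ moving points by at most $\ell$.
Let $S$ be the set of individuals all of whose cells lie within distance $\ell + 1$ of $Z$ in $\Gamma(D)$.
Then $S$ contains every individual within distance $\ell$ of $Z$.
Consequently, \emph{inside} $\Gamma(S)$, each $z \in Z$ is within distance $\ell$ of $s_0(z)$ and $s_1(z)$, and every vertex is within distance $\ell + 2$ of $Z$.

We claim that $S$ is not amenable.
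Given a finite set $F$ of vertices of $\Gamma(S)$, let $F^\circ$ consist of those whose ball of radius $\ell + 2$ in $\Gamma(S)$ lies in $F$.
Then $|F \setminus F^\circ| = O(|\partial F|)$.
The two injections give
\[
2\,|Z \cap F^\circ| \leqslant |Z \cap F| \leqslant |Z \cap F^\circ| + O(|\partial F|) ,
\]
so $|Z \cap F| = O(|\partial F|)$.
Each vertex of $F^\circ$ is within distance $\ell + 2$ of $Z \cap F$.
Hence $|F| = O(|\partial F|)$, as claimed.

Apply Fact~\ref{fact:flow} to $S$ and put $f_\alpha = 1/|A| + \varepsilon b_\alpha$ on $S$.
If $d' \notin S$, then for some agent $\beta$ the $\beta$-cell of $d'$ is farther than $\ell + 1$ from $Z$, and so is disjoint from $S$.
Choose one such $\beta$ and put
\[
f_\alpha(d') = 1/|A| + \varepsilon \quad (\alpha \neq \beta) , \qquad f_\beta(d') = 1/|A| - (|A|-1)\,\varepsilon .
\]
For small $\varepsilon > 0$ this is a division on $D$.
If an $\alpha$-cell meets $S$, then $f_\alpha$ has weighted average $1/|A| + \varepsilon$ on its part in $S$, and takes that same value at each of its other members.
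So $\Ex^T_\alpha f_\alpha = 1/|A| + \varepsilon$ on $S$ for \emph{every} $T$ with $S \subseteq T \subseteq D$.
In the dialogue about any $d \in S$, induction now gives $S \subseteq S_j$ for all $j$, and every announcement is $1/|A| + \varepsilon$.
\end{proof}

A nonempty paradoxical set has at least $2^k$ points within distance $k\ell$ of any of its members.
So dialogues always reach consensus if the orbits have subexponential growth.
Amenability is not enough.

\begin{corollary}\label{cor:strict}
Each of the following properties of a sheaf implies the next, and neither implication reverses, even for two agents.
\begin{enumerate}
\item Every dialogue reaches consensus.
\item Agreement holds after every pullback update with a finite event model.
\item Agreement holds.
\end{enumerate}
\end{corollary}

\begin{proof}
A non-amenable orbit of a subgroup is paradoxical by Tarski's theorem, so (a) implies (b).
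The trivial update shows that (b) implies (c).

Let $X^m$ be the frame in which one agent sees a coin and the other sees a die with $m$ faces.
Its rank is $m - 1$.
Over $X^3$, take the dyadic rationals as the fiber, with the two generators acting by $x \mapsto x + 1$ and $x \mapsto 2x$.
These maps generate a solvable group, so (b) holds.
But $x \mapsto 2x$ and $x \mapsto 2x + 1$ make $\NN$ paradoxical, so (a) fails.

Over $X^4$, choose free generators $g_1, g_2, g_3$ of which the first two generate the fundamental group $H$ of the subframe $X^3$.
Form a fiber by gluing $H$ and $\ZZ$ at their neutral elements.
Let $g_1$ and $g_2$ translate $H$, let $g_3$ shift $\ZZ$, and let each generator fix all the other points.
The action is transitive, and long intervals of positive integers show that it is amenable.
So (c) holds.
After the public announcement that the die does not show its fourth face, the monodromy has the non-amenable orbit $H$.
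So (b) fails.
\end{proof}

\section{Connections to Earlier Work}\label{sec:connections}

Agreement theorems have been studied in propositional DEL by D\'egremont and Roy \cite{deg12} and by Demey \cite{dem14}.
Feinberg \cite{fei00} and Halpern \cite{hal02} characterize common priors by formulas of the kind we have called untenable.
Theorem~\ref{thm:amenable} says when such laws survive the substitution of open formulas.
Halpern and Kets \cite{hal15} obtain disagreement under a common prior by letting agents interpret sentences differently.
In a sheaf, every predicate has one extension at each world, shared by all the agents.
Covering spaces of epistemic models appear in \cite{dit21}, where they describe distributed tasks rather than domains of individuals.

The total space of a sheaf is an information structure with a common prior that is improper when the fibers are infinite.
That such priors permit mutually attractive bets is familiar from the two-envelope problem \cite{nal89}.
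The duality between priors and bets \cite{sam98,fei00} was extended to countable spaces by Lehrer and Samet \cite{leh14}, and to finitely additive priors by Hellman and Pint\'er \cite{hel22}.
Simon \cite{sim00} gave a space with a common prior whose common-knowledge components carry none.
Hellman and Levy \cite{hel22b} use hyperfiniteness of the common-knowledge relation to obtain approximate equilibria.
The equivalence of (a) and (b) in Theorem~\ref{thm:amenable} should be seen as a version of this duality, combined with \cite{blo92}.
These results decide whether a given structure admits a bet.
To our knowledge, they give neither the exact optimum of Theorem~\ref{thm:value} and Corollary~\ref{cor:minmax} nor the criteria of Section~\ref{sec:dynamics}, which separate the theorem of \cite{gea82} from that of \cite{aum76}.

Several of our tools come from group theory.
The rooted allocation is the usual Ponzi scheme on a tree.
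For a uniform prior, the value in Theorem~\ref{thm:value} is the first $\ell^2$-Betti number of $G$ divided by $|X|$, in line with the isoperimetric inequality of \cite{lyo08}.
The greedy step in Corollary~\ref{cor:minmax} is that of the bicircular matroid.
The passage from frequencies to a finite model in Theorem~\ref{thm:amenable} is the method used to find periodic configurations on free groups in \cite{bow03,pia08}.
Theorem~\ref{thm:dialogue} uses standard arguments relating expansion to paradoxical sets \cite{cec99,kel13}.
That amenability of an action need not pass to subgroups is also well known \cite{mon03}.

\section{Conclusion and Open Questions}\label{sec:conclusion}

Over $\mathbf{S5}$ frames, Kripke sheaves and constant domains have the same logic of knowledge, but a common prior tells them apart.
For finite frames we have computed the largest disagreement a sheaf can support, and identified the conditions on monodromy under which the static and dynamic agreement theorems hold of individuals.

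Three questions remain.
First, our necessary conditions use graded predicates or several ordinary ones.
For a single ordinary predicate the answer depends on the prior, and we have determined only the largest excess over all sheaves.
Second, we do not know which numbers between $0$ and $\Delta(X,\mu)$ occur as $\delta(\pi)$.
Third, agreement about tuples is governed by the diagonal actions on powers of the fiber, and it would be useful to know how these conditions change with the arity.

\end{document}
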